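# The Sign of Curvature from Similarity Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity data often reveal only the order of the pairwise distances. The statistics proposed for reading curvature from such data assume constant curvature and a reference sampling distribution. We remove both assumptions and determine which signs of the sectional curvature can be refuted by comparisons. For every $d\ge2$, we construct *one* ranking of the pairwise distances of $O(5^d\log d)$ points that occurs in a complete Riemannian $d$-manifold if and only if some sectional curvature is negative. Exponentially many points are necessary. Nonpositive curvature behaves differently. One forbidden ranking characterizes it among complete simply connected surfaces, but in each dimension $d\ge3$ a single complete negatively curved metric on $\mathbb R^d$ realizes *every* ranking. Consequently, nonnegative curvature admits a consistent distribution-free test that never rejects falsely. For nonpositive curvature in dimension at least three, no test has power above its level.

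## 1 Introduction

Curvature can be read from distances. By Toponogov's theorem, inequalities among the distances of four points decide whether a complete manifold has nonnegative sectional curvature. Perceptual and biological experiments, however, usually measure distances only up to an unknown monotone transformation. What survives are the comparisons
$$|x_ix_j|<|x_kx_l|, \tag{1}$$
where $|xy|$ is the distance between $x$ and $y$.

Tabaghi, Peng, Milenkovic and Dokmanić [1] asked what these comparisons say about the dimension and the curvature sign of a space form. Their *ordinal capacity* is infinite for hyperbolic spaces. For the Euclidean space $\mathbb E^d$ and the sphere $\mathbb S^d$, it has one and the same finite value. To classify data, they compare the law of a rank statistic, the *ordinal spread*, with its laws under chosen reference distributions.

Data need not come from a space form, and their distribution is rarely known. This leads to the following question. *Can comparisons among a bounded number of points decide the sign of the curvature of an arbitrary Riemannian manifold?* The difficulty is that curvature of one sign may be arbitrarily weak, confined to a small region, and accompanied by strong curvature of the other sign in other directions. Our results are the following.

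1. One forbidden ranking characterizes nonnegative sectional curvature among complete $d$-manifolds (Theorem 1). Triplet comparisons also suffice, and a second forbidden pattern singles out Euclidean space (Proposition 2).
2. The least number of points in such a ranking is $e^{\Theta(d)}$, the same type of growth as the ordinal capacity of $\mathbb E^d$ (Theorem 2).
3. Nonpositive curvature is characterized by a ranking on seven points in dimension two (Proposition 1). In higher dimensions it forbids no ranking at all (Theorem 3).
4. These facts determine which of the two sign hypotheses can be tested without knowing the sampling distribution (Corollary 1).

The Supplement contains the proofs.

### 1.1 Related Works

Nonmetric embedding goes back to Shepard [2] and Kruskal [3]. Uniqueness in the large-sample limit is known for Euclidean targets [4, 5] and has recently been studied for spheres [6]. Le Gouic [7] proves that the comparisons among *all* points of a geodesic space determine its metric up to scale, and approximates the metric from increasingly dense samples. In our characterization, the number of points depends only on the dimension.

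The closest work is [1], whose ordinally dense sets are the model for our construction. Other rank-based methods use Betti curves [8, 9] or the entropy of triplet labels [10]. They are calibrated on specified sampling models in constant curvature.

Bilu and Linial [11] show that most rankings on $N$ points need Euclidean dimension $\Omega(N)$. Dimension $N-2$ always suffices [12], so a forbidden ranking must depend on the dimension. Eppstein [13] studies equilateral sets in Riemannian manifolds without curvature conditions.

When numerical distances are available, both curvature signs have four-point characterizations [14, 15], and the five-point subsets of both classes are known [16, 17]. Nonpositive curvature even obstructs coarse embeddings [18]. Theorem 3 shows that none of its metric restrictions can be seen in a finite strict ranking, already in dimension three.

We borrow two classical ideas. One is to move a packing problem to a tangent space by Toponogov's theorem, as in Gromov's short-basis argument [19]. The other is to produce nonpositive curvature by gluing along geodesics [15] and by warping with convex functions [20].

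## 2 Forbidden Lists

*Preliminaries.* Manifolds are smooth, connected, Riemannian and without boundary, and carry the geodesic distance. We write $\sec$ for sectional curvature. A *Hadamard manifold* is a complete, simply connected manifold with $\sec\le0$.

**Definition 1.** A *pattern* is a finite set of strict comparisons of the form (1). A *sorted index list*, or *list*, is a pattern that linearly orders all pairs of its indices. A pattern *occurs* in a space if some points of the space satisfy all its comparisons. Otherwise the space *avoids* it.

Surfaces provide a first example. Take a center $p$ and six cyclically ordered points $x_1,\dots,x_6$. Call the pairs $px_i$ *spokes*, the pairs $x_ix_{i+1}$ *rim edges*, and the remaining pairs *diagonals*.

**Proposition 1.** *There are two lists on seven points, of the forms*
$$L^-:\ \text{spokes}<\text{rim edges}<\text{diagonals},\qquad L^+:\ \text{rim edges}<\text{spokes}<\text{diagonals},$$
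*with the following properties. A complete surface avoids $L^-$ if and only if $\sec\ge0$. A complete simply connected surface avoids $L^+$ if and only if $\sec\le0$.*

A realization of $L^-$ is an ordinally dense set in the sense of [1]. The example works because six disks fit exactly around a seventh, and because a surface has only one tangent plane at each point. In higher dimensions we need an exact fit that responds to the curvature of one plane and ignores all the others.

## 3 A List for Nonnegative Curvature

**Theorem 1.** *For every $d\ge2$ there is a list $L_d$ on $O(5^d\log d)$ points with the following properties.*

* *(a) Every complete manifold of dimension at most $d$ with $\sec\ge0$ avoids $L_d$.*
* *(b) If a $d$-manifold has a negative sectional curvature at a point, then $L_d$ occurs in every neighborhood of that point.*
* *(c) $L_d$ occurs in every manifold of dimension greater than $d$.*

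*In particular, a complete $d$-manifold has $\sec\ge0$ if and only if it avoids $L_d$.*

### 3.1 The Underlying Pattern

The list $L_d$ extends an explicit pattern $\mathcal P_d$ with a distinguished center $p$. For a family $X$ of points, let $\operatorname{rad}X=\max_{x\in X}|px|$. Let $\operatorname{sep}X$ be the least distance between members of $X$ with different indices.

Let $\lambda$ be the least radius of a closed ball in $\mathbb E^d$ that contains $5^d$ points with mutual distances at least $1$. Comparing volumes of disjoint balls gives $\lambda\ge2$. A maximal $1$-separated subset of a ball of radius $5$ has at least $5^d$ points, so $\lambda\le5$. Let $m$ be the least integer with $\lambda^m\ge10^4d^2$, and put
$$\Lambda=\lambda^m,\qquad \sigma=\sqrt{\tfrac{2d}{d-1}},\qquad k=\lfloor\Lambda/\sigma\rfloor+1 .$$
Here $\sigma$ is the edge length of a regular simplex with $d$ vertices and circumradius $1$.

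**Definition 2.** The pattern $\mathcal P_d$ has the points $p,q,s_0,\dots,s_k$, a family $Z$ of six points, two triples $T$ and $T'$, a family $W$ of $d$ points, and families $Q_1,\dots,Q_m$ of $5^d$ points each. Put $Z^+=Z\cup\{p,q\}$. Let $\operatorname{gap}$ be the least distance over the pairs in $Z^+$ other than $\{p,q\}$. The comparisons are:

* **(C1)** $\operatorname{rad}T<\operatorname{gap}$, $\quad\operatorname{rad}T'<\operatorname{sep}T$, $\quad\operatorname{rad}Z^+<\operatorname{sep}T'$.
* **(C2)** $|pz|<|wz|$ for all $z\in Z\cup\{q\}$ and $w\in W$.
* **(C3)** $\operatorname{rad}W<\operatorname{sep}Q_1$, $\quad\operatorname{rad}Q_j<\operatorname{sep}Q_{j+1}$ for $1\le j<m$, $\quad\operatorname{rad}Q_m<\operatorname{sep}Z^+$.
* **(C4)** $\operatorname{rad}\{s_0,s_1\}<\operatorname{sep}W$, $\quad|ps_{j+1}|<|s_0s_j|$ for $1\le j<k$, $\quad\operatorname{rad}Q_m<|ps_k|$.

Each condition says that a maximum is less than a minimum, so it is a finite set of comparisons. There are $m5^d+k+d+15=O(5^d\log d)$ points.

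The conditions work as follows. A Euclidean triple satisfies $\operatorname{sep}\le\sqrt3\operatorname{rad}$, so (C1) gives $\operatorname{rad}Z^+<3\operatorname{gap}$. Conditions (C3) and (C4) force $W$ to be a tiny, nearly regular simplex around $p$. Condition (C2) then confines $Z^+$ to a thin tube, in which its eight points need $\operatorname{rad}Z^+>3\operatorname{gap}$. So the pattern cannot occur in $\mathbb E^d$.

In a curved manifold, we can place $Z^+$ along a geodesic, where curvature has no effect on its distances. We place the two triangles in a negatively curved plane, where the ratio $\sqrt3$ is slightly exceeded. Any such excess is enough to satisfy all the comparisons.

### 3.2 Triplets and Euclidean Space

A *triplet comparison* has the form $|xy|<|xz|$. Many experiments provide only comparisons of this kind.

**Proposition 2.** *For every $d\ge2$ there are patterns $\mathcal T_d$ and $\mathcal P_d^+$ on $e^{O(d)}$ points with the following properties.*

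* *(a) $\mathcal T_d$ consists of triplet comparisons, and a complete $d$-manifold avoids it if and only if $\sec\ge0$.*
* *(b) $\mathbb E^d$ avoids $\mathcal P_d^+$, and $\mathcal P_d^+$ occurs in every $d$-manifold that has a positive sectional curvature.*

Hence a complete simply connected $d$-manifold is isometric to $\mathbb E^d$ if and only if it avoids both $L_d$ and $\mathcal P_d^+$.

### 3.3 The Number of Points

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, every list on at most $e^{cd}$ points occurs in some Riemannian metric on the $d$-sphere with $\frac12\le\sec\le2$.*

Therefore the smallest list satisfying Theorem 1 has $e^{\Theta(d)}$ points. We have not tried to optimize the base of the exponent.

## 4 The Universality of Negative Curvature

Proposition 1 suggests that Theorem 1 should have a counterpart for Hadamard manifolds. There is none beyond dimension two, even if infinitely many lists may be forbidden.

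**Theorem 3.** *For every $d\ge3$ there is a complete manifold $\mathbb U^d$, diffeomorphic to $\mathbb R^d$ and with $\sec<0$, in which every list occurs.*

For a complete manifold of known dimension $d\ge3$, finitely many strict comparisons can thus prove that negative curvature is present. Without further assumptions, they can never prove that positive curvature is present.

## 5 Distribution-Free Tests

Suppose that we observe only the list of $n$ independent points, drawn from an unknown smooth positive density on a complete manifold. Ties have probability zero. A test has *level* $\alpha$ for a class of manifolds if it rejects with probability at most $\alpha$ for every manifold in the class and every such density.

**Corollary 1.**

* *(a) Consider the test on $d$-manifolds that rejects when some of the sample points realize $L_d$. If $\sec\ge0$, it never rejects. Otherwise it rejects with probability tending to $1$ exponentially fast in $n$.*
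* *(b) A test of level $\alpha$ for $d$-manifolds with $\sec\ge0$ rejects with probability at most $\alpha+n^2/\lfloor e^{cd}\rfloor$ for every manifold and density.*
* *(c) Let $d\ge3$ and fix $n$. For every manifold and density, the law of the observed list can be approximated arbitrarily well in total variation by sampling from $\mathbb U^d$. Hence a test of level $\alpha$ for Hadamard $d$-manifolds never has power greater than $\alpha$.*

The rate in (a) depends on the manifold and the density. Part (c) applies to every rank statistic, including ordinal spreads and Betti curves. Evidence of positive curvature drawn from them must therefore rest on additional assumptions, such as those made in [1].

# SUPPLEMENTARY MATERIALS

## 6 PROOFS OF THEOREMS AND PROPOSITIONS

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $e_1,e_2,\dots$ for the standard basis. Put $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. For a point $p$ of a manifold $M$ and $u,v\in T_pM$, define
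$$F_\varepsilon(u,v)=\varepsilon^{-2}\operatorname{dist}\big(\exp_p(\varepsilon u),\exp_p(\varepsilon v)\big)^2 .$$

We use three standard facts about normal coordinates, for $u,v$ in a bounded set and small $\varepsilon$. First, $F_\varepsilon$ is smooth and tends to $\|u-v\|^2$ in $C^2$. Second, $F_\varepsilon(u,0)=\|u\|^2$, and by the Gauss lemma the gradient of $F_\varepsilon(u,\cdot)$ at $0$ is exactly $-2u$. Third, if $u$ and $v$ lie in a plane of sectional curvature $K$, then
$$F_\varepsilon(u,v)=\|u-v\|^2-\tfrac13K\varepsilon^2\|u\wedge v\|^2+O(\varepsilon^3). \tag{2}$$

Call a pattern *radial* if the smaller side of each of its comparisons is a distance from one fixed point $p$. The pattern $\mathcal P_d$ is radial.

**Lemma 1.** *If a radial pattern occurs in a complete manifold of dimension at most $d$ with $\sec\ge0$, then it occurs in $\mathbb E^d$.*

*Proof.* For each point $x$, choose $v_x\in T_pM$ with $\exp_pv_x=x$ and $\|v_x\|=|px|$. Toponogov's hinge theorem [21, Chapter 2] states that $|xy|\le\|v_x-v_y\|$. Replacing each $x$ by $v_x$ therefore preserves the smaller side of every comparison and does not decrease the larger side. ∎

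### 6.1 Proof of Proposition 1

*Occurrence.* Let $a_0=0$, and let $a_1,\dots,a_6$ be the vertices of a regular hexagon of radius $1$. Choose $c_0=0$ and $c_1,\dots,c_6\in\mathbb R^2$ generically, so that the numbers $\delta_{ij}=2\langle a_i-a_j,c_i-c_j\rangle$ are distinct. Put $v_i=a_i+\varepsilon^{5/2}c_i$. At a point of curvature $K\ne0$, (2) gives
$$F_\varepsilon(v_i,v_j)=\|a_i-a_j\|^2-\tfrac13K\varepsilon^2\|a_i\wedge a_j\|^2+\varepsilon^{5/2}\delta_{ij}+O(\varepsilon^3).$$
The first two terms sum to $1$ for spokes, $1-K\varepsilon^2/4$ for rim edges, and $3-K\varepsilon^2/4$ or $4$ for diagonals. Within each of these groups, the $\delta_{ij}$ decide the order. For small $\varepsilon$, the resulting list thus depends only on the sign of $K$. This defines $L^-$ and $L^+$.

*Avoidance of $L^-$.* Among six nonzero vectors in the plane, two form an angle of at most $\pi/3$. Their distance is at most the larger of their norms. So $\mathbb E^2$ avoids the radial pattern saying that all spokes are shorter than all other pairs. Now apply Lemma 1.

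*Avoidance of $L^+$.* Suppose that $L^+$ occurs in a Hadamard surface. Angles of geodesic triangles are at most their Euclidean comparison angles, and distance functions are convex [15]. The signed angle $\omega_i$ at $p$ from $x_i$ to $x_{i+1}$ therefore satisfies $|\omega_i|<\pi/3$. Since $\sum\omega_i\in2\pi\mathbb Z$, the sum is zero. Hence $\omega_{i-1}\omega_i\le0$ for some $i$.

Write $x=x_i$. We can name its two neighbors $u$ and $v$ so that $v$ lies in the convex sector at $p$ spanned by $x$ and $u$. The geodesic $[xu]$ then meets the ray from $p$ through $v$ at some point $z$.

If $v\in[pz]$, convexity gives $|uv|\le\max(|up|,|ux|)$. This is impossible because $uv$ is a diagonal. Otherwise $z\in[pv]$, and the triangle inequality through $z$ gives
$$|uv|+|px|\le|pv|+|ux| .$$
This contradicts $|uv|>|pv|$ and $|px|>|ux|$. ∎

### 6.2 Proof of Theorem 1

#### 6.2.1 Avoidance

**Lemma 2.** *In $\mathbb E^d$, conditions (C2)–(C4) imply $\operatorname{rad}Z^+>3\operatorname{gap}$.*

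*Proof.* Put $p=0$ and $A=\operatorname{gap}$, and suppose that $\operatorname{rad}Z^+\le3A$. Since $\operatorname{sep}W>0$, we may scale so that $\operatorname{rad}W=1$. The definition of $\lambda$ gives $\operatorname{rad}Q_j\ge\lambda\operatorname{sep}Q_j$. Condition (C4) and the triangle inequality give $\|s_k\|<k\operatorname{sep}W$. Thus (C3) and (C4) imply
$$\Lambda<\operatorname{rad}Q_m<\operatorname{sep}Z^+\le A,\qquad \operatorname{sep}W>\Lambda/k\ge\sigma(1-2/\Lambda). \tag{3}$$

*The family $W$ is a nearly regular simplex.* Let $W=\{w_1,\dots,w_d\}$ have mean $\bar w$, and put $\eta=4/\Lambda$. By (3), we can write $\|w_i-w_j\|^2=\sigma^2(1-\eta)+\xi_{ij}$ with $\xi_{ij}\ge0$. Since $\binom d2\sigma^2=d^2$,
$$d^2(1-\eta)+\sum_{i<j}\xi_{ij}=d\sum_i\|w_i\|^2-d^2\|\bar w\|^2\le d^2(1-\|\bar w\|^2).$$
Hence $\sum_{i<j}\xi_{ij}\le d^2\eta$ and $2d\|\bar w\|\le2d\sqrt\eta\le\frac1{25}$. For $\beta\in\mathbb R^d$ with $\sum\beta_i=0$, it follows that
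$$\Big\|\sum_i\beta_iw_i\Big\|^2=-\sum_{i<j}\beta_i\beta_j\|w_i-w_j\|^2\ge\Big(1-\eta-\frac{d^2\eta}2\Big)\|\beta\|^2\ge\frac14\|\beta\|^2. \tag{4}$$
So the vectors $\sum\beta_iw_i$ with $\sum\beta_i=0$ form a hyperplane $H$. Choose its unit normal $\nu$ so that $\mu=\langle\bar w,\nu\rangle\ge0$. Decompose each vector as $z=z'+h(z)\nu$ with $z'\in H$, and call $h(z)$ its height.

*The family $Z^+$ lies in a thin tube.* Let $z\in Z^+$. The numbers $g_i=\frac12-\langle z,w_i\rangle$ are positive, by (C2) when $z\neq p$ and trivially when $z=p$. Write $z'=\sum\beta_iw_i$ with $\sum\beta_i=0$. By (4),
$$\|z'\|^2=\langle z,z'\rangle=-\sum_i\beta_ig_i\le2\|z'\|\sum_ig_i .$$
Therefore
$$\|z'\|\le d-2d\langle z,\bar w\rangle. \tag{5}$$

A first consequence is $\|z'\|\le d+3A/25\le A/8$. The heights of the seven points of $Z\cup\{p\}$ thus differ pairwise by at least $3A/4$. If all six points of $Z$ had negative height, one would have height at most $-9A/2$, contrary to $\operatorname{rad}Z^+\le3A$. So some $z_*\in Z$ has $h(z_*)\ge3A/4$.

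Next, substituting $\langle z,\bar w\rangle=\langle z',\bar w\rangle+\mu h(z)$ in (5) gives
$$\tfrac{24}{25}\|z'\|\le d\,\big(1-2\mu h(z)\big).$$
Taking $z=z_*$ shows that $2\mu\le4/(3A)$. All heights are at least $-3A$, so every $z\in Z^+$ satisfies $\|z'\|\le\frac{25}{24}\cdot5d<6d$.

*Eight points do not fit.* Sort $Z^+$ by height. For each of the seven consecutive pairs, the difference of the heights is at least the distance minus $12d$. At least six of these distances are at least $A$, and all exceed $\Lambda$ by (3). The heights therefore span an interval of length at least $6A+\Lambda-84d>6A$. But they all lie in $[-3A,3A]$, a contradiction. ∎

For three vectors, $\sum_{i<j}\|t_i-t_j\|^2\le3\sum_i\|t_i\|^2$, so $\operatorname{sep}\le\sqrt3\operatorname{rad}$. In $\mathbb E^d$, condition (C1) thus gives
$$\operatorname{rad}Z^+<\sqrt3\operatorname{rad}T'<3\operatorname{rad}T<3\operatorname{gap}.$$
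By Lemma 2, $\mathbb E^d$ avoids $\mathcal P_d$. By Lemma 1, part (a) holds for every list that extends $\mathcal P_d$.

#### 6.2.2 Occurrence: the thirteen base points

We realize $\mathcal P_d$, with one and the same list, in two cases.

* **Case I.** $\dim M=d$, and a plane at $p$ has curvature $K<0$. We identify $T_pM$ isometrically with $\mathbb R^d$ so that this plane is $\Pi=\operatorname{span}(e_1,e_2)$.
* **Case II.** $M=\mathbb E^{d+1}$ and $p=0$. We regard $\Pi\subset\mathbb R^d$ as subspaces of $\mathbb R^{d+1}$.

Case I gives (b). Case II gives (c), because a pattern that occurs in $\mathbb E^{d+1}$ also occurs in small normal neighborhoods of any manifold of dimension greater than $d$.

A point with *coordinate* $v$ is placed at $\exp_p(\varepsilon v)$. The vectors $a_x$, $c_x$ and $b_i$ below depend only on $d$.

Start with the *base* $\{p\}\cup Z\cup T\cup T'$ and the following model $(a_x)$ in $\Pi$. Put $p$ at $0$ and $Z$ at $\pm e_1,\pm2e_1,\pm3e_1$. Let $T$ and $T'$ be equilateral triangles centered at $0$, with circumradii $1$ and $\sqrt3$. Rotate them by generic angles, so that no vertex lies on $\mathbb Re_1$ and no accidental ties arise.

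Call the pairs in $Z\cup\{p\}$ *axial*, and call the pairs joining $p$ to a triangle its *spokes*. The classes of tied distances in the model are:

1. the axial pairs of length $1$, together with the spokes of $T$;
2. the sides of $T$, together with the spokes of $T'$;
3. the axial pairs of length $3$, together with the sides of $T'$;
4. the axial pairs of any other fixed length;
5. the orbits of pairs in $T\times T'$ under rotation by $2\pi/3$.

Consider perturbations $(c_x)$ in $\Pi$ with $c_p=0$ and $c_z\in\mathbb Re_1$ for $z\in Z$. Put $\delta_{xy}=2\langle a_x-a_y,c_x-c_y\rangle$.

First take $c_x=0$ on $Z$, $c_x=-a_x$ on $T$, and $c_x=-2a_x$ on $T'$. In class 1, $\delta$ is $-2$ on the spokes and $0$ on the axial pairs. In class 2, it is $-12$ on the spokes and $-6$ on the sides. Within each class, the $\delta_{xy}$ are distinct linear functions of $(c_x)$. After a small generic change of $(c_x)$, their values are therefore distinct within each class, and the spokes still come first in classes 1 and 2.

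In Case I, use the coordinates $v_x=a_x+\varepsilon^{5/2}c_x$.

In Case II, first move the axial points onto a circle of radius $1/\varepsilon$ in $\operatorname{span}(e_1,e_{d+1})$ that is tangent to $e_1$ at $0$. Keep $p$ at $0$ and keep consecutive points at distance $1$. Then add $\varepsilon^{5/2}c_x$ to every base point to obtain $v_x$. A chord spanning $j$ steps of the circle has length $\sin(j\omega)/\sin\omega$, where $\sin\omega=\varepsilon/2$.

In both cases $v_x\to a_x$, and every pair in classes 1–5 satisfies
$$F_\varepsilon(v_x,v_y)=\|a_x-a_y\|^2+\varepsilon^2\gamma_{xy}+\varepsilon^{5/2}\delta_{xy}+O(\varepsilon^3).$$
In Case I, (2) gives $\gamma_{xy}=\frac13|K|\,\|a_x\wedge a_y\|^2$. In Case II, $\gamma_{xy}=-j^2(j^2-1)/12$ for axial pairs of length $j$, and $\gamma_{xy}=0$ for the other pairs in these classes.

For small $\varepsilon$, the two cases give the same order:

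* In class 1, $\gamma=0$, and $\delta$ puts the spokes first.
* In class 2, the spokes come first, because of $\gamma$ in Case I and because of $\delta$ in Case II.
* In class 3, $\gamma$ puts the axial pairs first.
* Within each of the subgroups just named, and within classes 4 and 5, $\gamma$ is constant and $\delta$ decides.

The base therefore has a strict list that does not depend on $M$ or on the case. It satisfies (C1) with $q$ omitted.

#### 6.2.3 Occurrence: the cluster at the center

The remaining points, together with $p$, form the *cluster*. They receive coordinates $\tau b_i$, where $b_i\in\mathbb R^d$, $b_p=0$, and $\tau>0$ is chosen after $\varepsilon$.

Since $\Lambda<k\sigma$, we can choose $\theta>1$ and $\sigma',\sigma''$ with $\theta^m\Lambda/k<\sigma'<\sigma''<\sigma$. Let $Q\subset\mathbb R^d$ have $5^d$ points, with $\operatorname{sep}Q=1$ and $\operatorname{rad}Q=\lambda$. Choose the vectors $b_i$ as follows:

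* for $W$, a regular simplex in $e_1^\perp$ with center $0$ and circumradius $1$;
* for $Q_j$, the set $\theta^j\lambda^{j-1}Q$;
* for $s_0$, the vector $-\sigma''e_1$, and for $s_j$ with $j\ge1$, the vector $j\sigma'e_1$;
* for $q$, the vector $k\sigma e_1$.

In this model $\operatorname{sep}W=\sigma$ and $\operatorname{rad}Q_j=(\theta\lambda)^j$. So every comparison in (C2)–(C4) that involves only cluster points holds strictly.

Perturb the vectors $b_i$, $i\ne p$, slightly and generically, keeping those of $W$ in $e_1^\perp$. These comparisons persist, and we gain two properties. The distances $\|b_i-b_j\|$ are positive and distinct. For each base point $x\ne p$, the numbers $\langle a_x,b_i\rangle$ are distinct, except that they vanish when $x\in Z$ and $i\in W\cup\{p\}$. In this exceptional situation, $\langle v_x,b_i\rangle$ also vanishes exactly, since $v_x\in\operatorname{span}(e_1,e_{d+1})$.

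For fixed $\varepsilon$ and $\tau\to0$, Taylor's formula gives
$$F_\varepsilon(\tau b_i,\tau b_j)=\tau^2\|b_i-b_j\|^2+o(\tau^2),$$
$$F_\varepsilon(v_x,\tau b_i)=\|v_x\|^2-2\tau\langle v_x,b_i\rangle+\tau^2B_\varepsilon(x,i)+o(\tau^2).$$
By $C^2$ convergence, $B_\varepsilon(x,i)\to\|b_i\|^2$ as $\varepsilon\to0$. Fix $\varepsilon$ small and then take $\tau$ small. The full list is then determined as follows.

* Pairs inside the cluster come first, in the order of $\|b_i-b_j\|$.
* The base pairs keep their order, with each pair $\{x,p\}$ replaced by the block of all pairs $\{x,i\}$, where $i$ runs over the cluster.
* Each block is ordered by $-\langle a_x,b_i\rangle$, and its exceptional ties are resolved by $\|b_i\|^2$.

This list depends only on $d$. We call it $L_d$.

It remains to check that $L_d$ extends $\mathcal P_d$. The last rule gives (C2) for $z\in Z$. Condition (C1) holds with $q$ included, because $q\to p$ as $\tau\to0$. Finally, $\operatorname{sep}Z^+=|pq|$ for small $\tau$, so the remaining comparisons reduce to those inside the cluster. All the points lie within distance $O(\varepsilon)$ of $p$. This proves Theorem 1. ∎

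### 6.3 Proof of Proposition 2

(a) Each comparison of $\mathcal P_d$ has the form $|px|<|uv|$. If $p\in\{u,v\}$, it is already a triplet comparison. Otherwise, add eight new points and replace it by the chain of triplet comparisons
$$|px|<|pg_1|<|g_1g_2|<\dots<|g_7g_8|<|g_8u|<|uv| .$$
The resulting pattern $\mathcal T_d$ has $e^{O(d)}$ points and implies $\mathcal P_d$. So it suffices to extend the realization of Case I to the new points.

In that realization, $|pu|\le6|uv|$ for each such comparison. Indeed, before the small perturbations, the ratio is at most $\lambda\le5$ inside $Q_j$ and at most $3$ elsewhere. Choose lengths
$$\max\big(|px|,\tfrac78|uv|\big)<\ell_1<\dots<\ell_9<|uv| .$$
Consider the chains starting at $g_0=p$ with $|g_{i-1}g_i|=\ell_i$ for $1\le i\le8$. For small $\varepsilon$, they form an iterated bundle of spheres of dimension $d-1\ge1$, which is connected.

Stepping away from $u$ along the geodesic through $p$ and $u$ gives $|g_8u|>\ell_9$. Stepping always toward $u$ along this geodesic changes the distance $r$ from $u$ into $|r-\ell_i|$. Since $\ell_1+\dots+\ell_7>|pu|$, some step reaches or passes $u$. From then on $|g_iu|\le\ell_i$, so $|g_8u|<\ell_9$. By connectedness, some chain has $|g_8u|=\ell_9$, as required.

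(b) Replace $T$ and $T'$ by cyclically ordered families of six points. For such a family, put $\operatorname{side}=\max_i|t_it_{i+1}|$ and $\operatorname{chord}=\min_i|t_it_{i+2}|$. Let $\mathcal P_d^+$ consist of (C2)–(C4) and
$$\operatorname{side}T<\operatorname{gap},\qquad\operatorname{side}T'<\operatorname{chord}T,\qquad\operatorname{rad}Z^+<\operatorname{chord}T'. \tag{6}$$

In Euclidean space, $\sum_i\|t_i-t_{i+2}\|^2\le3\sum_i\|t_i-t_{i+1}\|^2$. This follows from the discrete Fourier transform, because $|1+\zeta|^2\le3$ for every sixth root of unity $\zeta\ne1$. So (6) gives $\operatorname{rad}Z^+<3\operatorname{gap}$, and Lemma 2 shows that $\mathbb E^d$ avoids $\mathcal P_d^+$.

Now let $\Pi$ have curvature $K>0$. By (2), a regular hexagon of coordinates in $\Pi$ with center $0$ and radius $r$ has, in units of $\varepsilon$,
$$\operatorname{side}^2=r^2-\tfrac14K\varepsilon^2r^4+O(\varepsilon^3),\qquad\operatorname{chord}^2=3r^2-\tfrac14K\varepsilon^2r^4+O(\varepsilon^3).$$
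Take $r^2=1$ for $T$ and $r^2=3+K\varepsilon^2$ for $T'$, and put $Z$ at $\pm e_1,\pm2e_1,\pm3e_1$. With $q$ omitted, the squares of the three inequalities in (6) hold with margins $\frac14K\varepsilon^2$, $K\varepsilon^2$ and $\frac34K\varepsilon^2$, up to $O(\varepsilon^3)$. Adding the cluster of Section 6.2.3 gives (C2)–(C4) and preserves (6). ∎

### 6.4 Proof of Theorem 2

Let $\delta>0$ be a small absolute constant, and put $c=\frac14\sin^2\delta$. Independent uniform points of $\mathbb S^d$ satisfy $\Pr(|\langle x,y\rangle|\ge s)\le2e^{-(d+1)s^2/2}$ [22]. If $N\le e^{cd}$, a union bound therefore gives points $x_1,\dots,x_N$ whose spherical distances all lie within $\delta$ of $\pi/2$.

Let $m_{ij}$ be the midpoint of $x_i$ and $x_j$, and let $B_{ij}$ be the ball of radius $1/10$ around it. For exactly orthogonal points, distinct midpoints are at least $\pi/3$ apart, and $|x_im_{kl}|+|m_{kl}x_j|\ge3\pi/4$ when $\{k,l\}\ne\{i,j\}$. These quantities depend continuously on the Gram matrix of at most four vectors. So for small $\delta$, independently of $d$, the balls are disjoint, and every path from $x_i$ to $x_j$ that meets a ball other than $B_{ij}$ has length greater than $2$.

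Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac1{20}]$ and is supported in $[0,\frac1{10})$. Multiply the round metric by
$$\Big(1-\sum_{i<j}t_{ij}\,\chi(|xm_{ij}|)\Big)^2,\qquad0\le t_{ij}\le t_0\le\tfrac1{10}.$$
Write this factor as $e^{2\varphi}$. The supports are disjoint, so $\varphi$, its gradient and the operator norm of its Hessian are $O(t_0)$, with absolute constants. For vectors $X,Y$ orthonormal in the round metric, the new sectional curvature is
$$e^{-2\varphi}\big(1-\nabla^2\varphi(X,X)-\nabla^2\varphi(Y,Y)+(X\varphi)^2+(Y\varphi)^2-\|\nabla\varphi\|^2\big).$$
It lies in $[\frac12,2]$ if $t_0$ is a small absolute constant. We also require $\delta\le t_0/30$.

A path from $x_i$ to $x_j$ through a ball other than $B_{ij}$ has new length greater than $1.8>\pi/2+\delta$. Hence the new distance between $x_i$ and $x_j$ is a continuous function of $t_{ij}$ alone. It is at least $\pi/2-\delta$ when $t_{ij}=0$, and at most $\pi/2+\delta-t_0/10$ when $t_{ij}=t_0$. All the distances can therefore be prescribed independently in $[\pi/2-2\delta,\pi/2-\delta]$, which realizes every list. ∎

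### 6.5 Proof of Theorem 3

We first encode a list by convex functions of one variable. Each function is then realized by a distance function on a flat half-plane with curved boundary. Finally, we insert these half-planes, like the pages of a book, into a deformation of $\mathbb H^{d-1}\times\mathbb R$, where $\mathbb H^{d-1}$ is hyperbolic space.

#### 6.5.1 Convex functions

**Lemma 3.** *Let $a_{ij}=a_{ji}$ be real numbers, for distinct $i,j\in\{1,\dots,N\}$. There are smooth convex functions $f_i:\mathbb R\to\mathbb R$ with $|f_i'|\le\frac12$, and points $t_{ij}=t_{ji}$, such that*
$$f_i+f_j\ge a_{ij}-1\ \text{ on }\mathbb R,\qquad f_i(t_{ij})+f_j(t_{ij})\le a_{ij}+1 .$$

*Proof.* Let $S$ be large, and put $r_j=3^jS$. For $i<j$, define
$$t_{ij}=t_{ji}=r_j+i,\qquad\ell_{ij}(t)=2r_jt-r_j^2+i^2-2i(t-r_j),\qquad\ell_{ji}=-\ell_{ij}.$$
We claim that
$$\ell_{ij}(t_{ij})\ge\ell_{ik}(t_{ij})+1\quad\text{for all distinct }i,j,k. \tag{7}$$

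Fix $i<j$, and evaluate all functions at $t_{ij}$. For $k<l$ we have $\ell_{kl}=r_j^2\,h(3^{l-j})+O(S)$, where $h(y)=2y-y^2$. Note that $h(1)=1$, that $0<h\le\frac59$ on $(0,\frac13]$, and that $h\le-3$ on $[3,\infty)$.

For the smaller index $i$, we get $\ell_{ij}=r_j^2+O(S)$, while every other $\ell_{ik}$ is at most $\frac59r_j^2+O(S)$. For the larger index $j$, we get $\ell_{ji}=-r_j^2+O(S)$, while $\ell_{jk}\le-3r_j^2+O(S)$ if $k>j$. If $k<j$ and $k\ne i$, then $\ell_{ji}-\ell_{jk}=(k-i)^2\ge1$ exactly. This proves (7) for large $S$.

Take $E>\max|a_{ij}|$, and put $f_i=\max_{k\ne i}(E\ell_{ik}+a_{ik}/2)$. Then $f_i+f_j\ge a_{ij}$ everywhere, with equality at $t_{ij}$ by (7). Dilate the variable $t$ so that all slopes have absolute value at most $\frac12$. Then mollify each $f_i$, with uniform error at most $\frac12$. ∎

#### 6.5.2 The pages

Given $f_i$, put $\theta_i=\arcsin f_i'$ and $\kappa_i=\theta_i'\ge0$. Let $P_i$ be the half-plane $\{(u,t):u\ge0\}$ with the metric $du^2+(1+\kappa_i(t)u)^2dt^2$. Distances in $P_i$ are infima of lengths of paths in $P_i$.

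**Lemma 4.** *For all large $R$, there are points $y_i\in P_i$ whose distance to $(0,t)$ is at least $R+f_i(t)$ for all $t$, and at most $R+f_i(t)+1$ at each $t=t_{ij}$.*

*Proof.* The plane curve $\Gamma(t)=\big(-f_i(t),\int_0^t\cos\theta_i\big)$ has unit speed. The region to its left is convex, with outer normal $\nu(t)=(\cos\theta_i,\sin\theta_i)$. By nearest-point projection, the map $(u,t)\mapsto\Gamma(t)+u\nu(t)$ is a diffeomorphism from $P_i$ onto the closed region to the right of $\Gamma$. Since $\nu'=\kappa_i\Gamma'$, it preserves lengths of paths.

Let $y_i$ correspond to the point $(R,0)$ of the plane. Comparing first coordinates gives the lower bound. For large $R$, the segment from $\Gamma(t_{ij})$ to $(R,0)$ lies on the outer side of the tangent line at $\Gamma(t_{ij})$, so it stays in the region. Its length is $R+f_i(t_{ij})+o(1)$ as $R\to\infty$. ∎

#### 6.5.3 A metric for one list

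On $\mathbb H^{d-1}\times\mathbb R$, consider the metrics
$$g_G=g_{\mathbb H}+G(x,t)^2\,dt^2 .$$
Call $G$ *admissible* if it is smooth, $G\ge1$, and its Hessian $\nabla_x^2G$ in the hyperbolic variable is positive definite.

For admissible $G$, the metric is complete because it dominates the product metric. It also has $\sec<0$, whatever the dependence of $G$ on $t$. To see this, let $V=\partial_t/G$, and let $X,Y$ be vector fields lifted from $\mathbb H^{d-1}$. The slices $\{t=\text{const}\}$ are totally geodesic, so $\langle R(Y,X)X,V\rangle=0$. Moreover, $\nabla_XV=0$ and $\nabla_VX=(XG/G)V$, which give $R(V,X)X=-G^{-1}\nabla_x^2G(X,X)\,V$. Every tangent plane has a basis $X,\ \cos\phi\,Y+\sin\phi\,V$ with $X,Y$ orthonormal and tangent to a slice. Its curvature is
$$-\cos^2\phi-\sin^2\phi\ \frac{\nabla_x^2G(X,X)}{G}<0 .$$

Now fix a list on $N$ points. Since $d-1\ge2$, we can choose $N$ distinct rays from a point $o\in\mathbb H^{d-1}$. Let $H_i$ be the closed half-space beyond the hyperplane orthogonal to the $i$-th ray at distance $D$ from $o$. Fix $D$ so large that the $H_i$ are disjoint. Let $u_i$ be the signed distance to $\partial H_i$, positive inside $H_i$. This function is smooth and $1$-Lipschitz. Its Hessian is $\tanh(u_i)(g_{\mathbb H}-du_i^2)$, which is nonnegative on $H_i$.

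Let $a_{ij}$ be $2D+5$ times the rank of $\{i,j\}$ in the list, counted from the shortest pair. Apply Lemmas 3 and 4, and define the continuous function
$$G_0(x,t)=1+\sum_i\kappa_i(t)\max(u_i(x),0).$$
For the metric $g_{G_0}$, the map $(x,t)\mapsto(u_i(x),t)$ from $H_i\times\mathbb R$ to $P_i$ does not increase lengths. The part of $H_i\times\mathbb R$ over the $i$-th ray is a copy of $P_i$ with the same path lengths. Let $x_i$ be the point $y_i$ of this copy. We claim that
$$2R+a_{ij}-1\le|x_ix_j|\le2R+a_{ij}+2D+3. \tag{8}$$

For the upper bound, travel in $P_i$ to $(0,t_{ij})$. Cross to the boundary of $P_j$ through $(o,t_{ij})$, at cost $2D$. Then continue in $P_j$ to $x_j$.

For the lower bound, take any path from $x_i$ to $x_j$. Suppose that it first meets $\partial H_i\times\mathbb R$ at level $t$, and last meets $\partial H_j\times\mathbb R$ at level $t'$. Its length is at least
$$R+f_i(t)+|t-t'|+R+f_j(t')\ge2R+f_i(t)+f_j(t)\ge2R+a_{ij}-1 .$$
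This proves (8). The intervals in (8) are disjoint for different pairs, so the points $x_i$ realize the list.

To make the metric smooth, choose smooth convex functions $\psi_\delta$ that vanish on $(-\infty,0]$ and tend uniformly to $\max(u,0)$ as $\delta\to0$. Then
$$G_\delta(x,t)=1+\sum_i\kappa_i(t)\,\psi_\delta(u_i(x))+\delta\cosh|ox|$$
is admissible, since $\nabla^2\cosh|ox|=\cosh|ox|\,g_{\mathbb H}$. Also $G_\delta\to G_0$ locally uniformly. All these metrics dominate the product metric, so paths of bounded length from the $x_i$ stay in a fixed compact set. Hence the distances converge, and the list occurs in $g_{G_\delta}$ for small $\delta$.

#### 6.5.4 One metric for all lists

Enumerate all lists. For the $n$-th one, choose an admissible function $G^{(n)}$ and a realization. The geodesics joining its points lie in $\mathbb H^{d-1}\times I_n$ for some compact interval $I_n$. After translations in $t$, the intervals $I_n$ are at mutual distance at least $1$.

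Choose a locally finite smooth partition of unity $(\rho_n)$ on $\mathbb R$ with $\rho_n=1$ near $I_n$. The function $G=\sum_n\rho_n(t)G^{(n)}$ is admissible, because admissibility involves no derivatives in $t$. Let $\mathbb U^d=(\mathbb H^{d-1}\times\mathbb R,g_G)$.

The geodesics of each realization remain geodesics of the same length in $\mathbb U^d$. They are minimizing, because $\mathbb U^d$ is a Hadamard manifold. So every list occurs in $\mathbb U^d$. ∎

### 6.6 Proof of Corollary 1

(a) By Theorem 1, the test never rejects when $\sec\ge0$. Otherwise, let $N$ be the number of points of $L_d$. Its realizations form a nonempty open subset of $M^N$, which has some probability $\beta>0$. Splitting the sample into disjoint groups of $N$ points shows that the test fails to reject with probability at most $(1-\beta)^{\lfloor n/N\rfloor}$.

(b), (c) Draw $J\ge n$ independent points $y_1,\dots,y_J$ from the given manifold and density. Let $\pi_y$ be the law of the list of $n$ points drawn from them without replacement. The expectation of $\pi_y$ is the law $\pi$ of the observed list.

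Suppose that the list of $y_1,\dots,y_J$ occurs in a manifold $M'$. It persists when the points move within sufficiently small balls. Take the equal mixture of $J$ smooth densities, one supported in each ball. Mix it with weight $\eta>0$ of a smooth positive density. With probability at least $1-n\eta-n^2/J$, a sample of size $n$ comes from $n$ distinct ball components. On this event, its list has law $\pi_y$. So the law of the list of the sample is within $n\eta+n^2/J$ of $\pi_y$ in total variation.

For (b), take $J=\lfloor e^{cd}\rfloor$, noting that the claim is trivial if $n>J$. Take $M'$ from Theorem 2. Letting $\eta\to0$ shows that the rejection probability under $\pi_y$ is at most $\alpha+n^2/J$. Now average over $y$.

For (c), take $M'=\mathbb U^d$ and let $J\to\infty$. Two independent draws of $n$ indices are disjoint with probability tending to $1$. Hence the variance of each coordinate of $\pi_y$ tends to $0$, and some outcome $y$ makes $\pi_y$ as close to $\pi$ as desired. Taking $\eta$ small completes the proof. ∎
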